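# One Test Matrix for All Modes in Single-Pass Tucker Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-pass Tucker sketch estimates a core of side $k$ by multiplying the $N$ modes of a tensor by $N$ independent Gaussian matrices with $s$ rows each. Its squared error exceeds that of a two-pass method by a fraction at most $k/(s-k-1)$. We ask whether one matrix can serve all the modes. With the usual recovery formula it cannot: on a unit tensor of side $I$, the squared error can grow like $I^{\lfloor N/2\rfloor}$. We show that a complex left inverse, applied to the same real sketch, gives excess error $O((k+N)/s)$ on every tensor. For symmetric tensors the excess is at most $(k+N-1)/(s-k-1)$, and for antisymmetric tensors it is at most $(k-N+1)/(s-k-1)$. As $I\to\infty$, no distribution of the shared matrix and no core recovery rule improves either constant. So $\Theta(k+N)$ rows are necessary and sufficient, where independent matrices use $\Theta(kN)$ in total.

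## 1 Introduction

### 1.1 Motivation

The algorithm of [1], also developed in [2], compresses a streamed tensor $\mathcal X$ into factor sketches and a core sketch $\mathcal X\times_1\mathbf\Phi_1\cdots\times_N\mathbf\Phi_N$. Its analysis takes expectations one mode at a time, so it needs the $\mathbf\Phi_n$ to be independent. There are three reasons to want $\mathbf\Phi_1=\dots=\mathbf\Phi_N$ instead.

First, independent matrices destroy symmetry. The core sketch of a moment tensor or of a fermionic wave function has $s^N$ distinct entries, although the input repeats each entry, up to sign, as many as $N!$ times. Second, sharing is sometimes forced. If data vectors $\mathbf x_t$ are stored only as $\mathbf\Phi\mathbf x_t$, then every mode of $\sum_t\mathbf x_t^{\otimes N}$ is seen through the same $\mathbf\Phi$. Third, [1] proposes to regenerate the test matrices from a pseudo-random generator, and one should know what happens if every mode receives the same seed.

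Our main contribution is to determine the cost of sharing. We give recovery algorithms, error bounds independent of the side length, and lower bounds for arbitrary recovery rules. The bounds match up to an absolute constant for general tensors. For symmetric and antisymmetric tensors they match exactly as $I\to\infty$.

**The Shared-Matrix Model** The core sketch of $\mathcal X\in\mathbb R^{I\times\cdots\times I}$ is

$$\mathcal Z=\mathcal X\times_1\mathbf\Phi\times_2\mathbf\Phi\cdots\times_N\mathbf\Phi,\qquad \mathbf\Phi\in\mathbb R^{s\times I}.\tag{1.1}$$

Unequal sides can be padded with zeros. Stacking $\mathbf\Phi_1,\dots,\mathbf\Phi_N$ into one matrix makes the core sketch of [1] a block of (1.1). Existing theory therefore gives excess error $\kappa\le1$ with $s=O(kN/\kappa)$. We obtain $s=O((k+N)/\kappa)$.

### 1.2 Review of Previous Work

**Single-Pass Tucker Approximation** The closest work is [1, 2], which extends the matrix methods of [3, 4]. Haselby et al. [5] cover sub-Gaussian test matrices through the Johnson–Lindenstrauss property, with a number of rows per mode proportional to the rank times $N^2$. These analyses use a separate matrix for each mode.

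Norm preservation cannot explain our result. For a unit vector $\mathbf x$, the Gaussian sketch (1.1) of $\mathbf x^{\otimes N}$ has squared norm $(\chi_s^2)^N$, whose logarithm has standard deviation about $N\sqrt{2/s}$. So when $s\ll N^2$, the sketch fails to preserve the norm of even one fixed tensor.

**Sharp Bounds for Sketched Least Squares** For $N=1$, core recovery is sketched least squares. The Gaussian constant $k/(s-k-1)$ appears in [4, 6]. Epperly and Webber [7] find the optimal constant for sketch-and-solve over all embeddings, and Sridhar et al. [8] bound arbitrary estimators under Gaussian embeddings. At $N=1$ our lower bound reduces to the constant in [7].

**Shared and Complex Randomness** Wang et al. [9] share a hash function with complex signs across modes to estimate inner products for CP decomposition. Wacker et al. [10] use complex weights to lower the variance of polynomial sketches. Bodmann et al. [11] reconstruct moments from many projections. Cancelling the bias of Gaussian noise by adding imaginary noise is an idea of Stefanski [12]. We draw that noise from directions of the sketch that least squares discards. Appendix B uses Gaussian interpolation along a forest, a device from cluster expansions [13].

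## 2 Methodology

### 2.1 Notation

We follow the notation of [1]. Thus $\mathbf X^{(n)}$ is the mode-$n$ unfolding, and $(\tau^{(n)}_\rho)^2$ is the sum of its squared singular values after the $\rho$ largest. We abbreviate $\mathcal X\times_1\mathbf M_1\cdots\times_N\mathbf M_N$ as $(\bigotimes_n\mathbf M_n)\mathcal X$. The symbols $\top$, $*$ and $\dagger$ denote the transpose, conjugate transpose and pseudoinverse. The spectral norm of a matrix is $\|\cdot\|$.

A tensor is *symmetric* if exchanging two modes leaves it unchanged, and *antisymmetric* if this changes its sign. A *circular* Gaussian has independent centered real and imaginary parts of equal variance.

### 2.2 Sketching and Linear Update

Draw two independent standard normal matrices $\mathbf\Omega\in\mathbb R^{I^{N-1}\times k}$ and $\mathbf\Phi\in\mathbb R^{s\times I}$.

**Algorithm 1** Shared Sketch

1. $\mathbf G_n\leftarrow\mathbf X^{(n)}\mathbf\Omega$ for $n\in[N]$. For a symmetric or antisymmetric input, keep only $\mathbf G_1$.
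2. $\mathcal Z\leftarrow\mathbf\Phi^{\otimes N}\mathcal X$.

Both sketches are linear in $\mathcal X$, so streaming updates work as in [1].

Let $\mathbf Q_n\in\mathbb R^{I\times k}$ be the orthonormal QR factor of $\mathbf G_n$. For symmetric and antisymmetric inputs, every mode uses $\mathbf Q=\mathbf Q_1$. Put $\mathbf P_n=\mathbf Q_n\mathbf Q_n^\top$ and $\mathbf P_n^\perp=\mathbf I-\mathbf P_n$. A second pass would give

$$\mathcal W_\star=\Big(\bigotimes_n\mathbf Q_n^\top\Big)\mathcal X,\qquad\tilde{\mathcal X}=\Big(\bigotimes_n\mathbf P_n\Big)\mathcal X .$$

### 2.3 Low-Rank Approximation

The method of [1] estimates $\mathcal W_\star$ by $(\bigotimes_n\mathbf L_n)\mathcal Z$, where $\mathbf L_n$ is the pseudoinverse of the sketched basis. To see why sharing breaks it, take the matrix $\mathbf X=\mathbf I/\sqrt I$. Since $\mathbf\Phi\mathbf\Phi^\top\approx I\cdot\mathbf I_s$, the estimate is about $\sqrt I\,\mathbf L_1\mathbf L_2^\top$.

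We therefore want left inverses of $\mathbf\Phi\mathbf Q_n$ with $\mathbf L_n\mathbf L_m^\top=0$ for $n\ne m$. Real ones have mutually orthogonal row spaces, which forces $s\ge kN$. Complex ones exist as soon as $s\ge2k$.

**Algorithm 2** One-Pass Recovery

1. Choose left inverses according to the type of input.
   - **(a) General**, with $s=2d$. Set $\mathbf J=s^{-1/2}[\,\mathbf I_d\ \ \mathrm i\mathbf I_d\,]$ and $\mathbf L_n=(\mathbf J\mathbf\Phi\mathbf Q_n)^\dagger\mathbf J$.
   - **(b) Symmetric.** Compute a thin QR factorization $\mathbf\Phi\mathbf Q=\mathbf U\mathbf R$. From $\mathbf\Phi\mathbf Q$ alone, choose $\mathbf U'\in\mathbb R^{s\times k}$ with orthonormal columns orthogonal to those of $\mathbf U$. Set $\mathbf L_n=\mathbf R^{-1}(\mathbf U+\mathrm i\mathbf U')^\top$.
   - **(c) Antisymmetric.** Set $\mathbf L_n=(\mathbf\Phi\mathbf Q)^\dagger$.
2. $\mathcal W\leftarrow\operatorname{Re}\big[(\bigotimes_n\mathbf L_n)\mathcal Z\big]$.
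3. Return $\hat{\mathcal X}=(\bigotimes_n\mathbf Q_n)\mathcal W$.

Case (c) needs no correction, because the trace of an antisymmetric tensor over any two modes is zero. In cases (b) and (c) the output has the symmetry of the input.

### 2.4 Fixed-Rank Approximation

Let $[\![\cdot]\!]_{\mathbf r}$ denote a best approximation of Tucker rank at most $\mathbf r$, taken within the symmetry class in cases (b) and (c). As in [1, Lemma 2.1], it is enough to truncate $\mathcal W$. Indeed, applying $\bigotimes_n\mathbf P_n$ to a candidate preserves its symmetry, and increases neither its rank nor its distance to $\hat{\mathcal X}$.

### 2.5 Implementation and Costs

Recovery takes at most $N$ small factorizations and $N$ mode products to form the core. The stored sketch is real. Table 1 lists sizes that guarantee excess error $1/2$.

| Method | Total rows of core test matrices | Entries of core sketch |
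|---|---|---|
| Independent [1] | $N(3k+1)$ | $(3k+1)^N$ |
| Shared, general | $s=O(k+N)$ | $s^N$ |
| Shared, symmetric | $3k+2N-1$ | $\binom{3k+3N-2}{N}$ |
| Shared, antisymmetric | $3k-2N+3$ | $\binom{3k-2N+3}{N}$ |

Table 1: *Sharing saves rows for general tensors of large order and rank. For symmetric and antisymmetric tensors it also saves storage.*

## 3 Main Theorem

We measure the cost of skipping the second pass by a constant $\kappa$ such that, for fixed bases $\mathbf Q_n$,

$$\mathbb E_{\mathbf\Phi}\|\mathcal W-\mathcal W_\star\|_F^2\le\kappa\,\|\mathcal X-\tilde{\mathcal X}\|_F^2.\tag{3.1}$$

With independent matrices and $s>2k$, this holds with $\kappa=k/(s-k-1)$ [1, (C.10)].

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all fixed orthonormal bases $\mathbf Q_n\in\mathbb R^{I\times k}$, Algorithm 2 satisfies (3.1) in the following cases.*

*(a) $\mathcal X$ is arbitrary, $s\ge C(k+N)$ is even, and $\kappa=\dfrac{C(k+N)}{s}$.*

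*(b) $\mathcal X$ is symmetric, $\mathbf Q_n=\mathbf Q$, $s\ge3k+2N-1$, and $\kappa=\dfrac{k+N-1}{s-k-1}$.*

*(c) $\mathcal X$ is antisymmetric, $\mathbf Q_n=\mathbf Q$, $N\le k$, $s\ge2k-N+2$, and $\kappa=\dfrac{k-N+1}{s-k-1}$.*

*In cases (b) and (c), $\mathbb E\mathcal W=\mathcal W_\star$.*

**Corollary 3.2.** *Let the bases come from Algorithm 1, and put*

$$\Delta=\min_{1\le\rho<k-1}\Big(1+\frac{\rho}{k-\rho-1}\Big)\sum_{n=1}^N(\tau_\rho^{(n)})^2 .$$

*In each case of Theorem 3.1,*

$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le(1+\kappa)\Delta,\qquad
\mathbb E\|\mathcal X-[\![\hat{\mathcal X}]\!]_{\mathbf r}\|_F\le\|\mathcal X-[\![\mathcal X]\!]_{\mathbf r}\|_F+2\sqrt{(1+\kappa)\Delta}.$$

The next theorem shows that the term $N$ comes from the sketch itself. Its first part concerns core recovery. Its second part also lets the algorithm use the factor sketch in any way.

**Theorem 3.3.**

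*(i) Let $k+2\le s<I$. Let $\mathbf\Phi\in\mathbb R^{s\times I}$ have any distribution, and let $\mathcal W$ be any measurable function of $(\mathcal Z,\mathbf\Phi,\mathbf Q)$. If (3.1) holds for every common basis $\mathbf Q$ and every symmetric $\mathcal X$, with $\kappa$ finite, then $s\ge k+2N$ and*

$$\kappa\ge\frac{I-s}{I-k}\cdot\frac{k+N-1}{s-k-1}.$$

*If instead it holds for every $\mathbf Q$ and every antisymmetric $\mathcal X$, with $N\le k$, then*

$$\kappa\ge\frac{I-s}{I-k}\cdot\frac{k-N+1}{s-k-1}.$$

*(ii) Let $r+2\le s<I$. Let $(\mathbf\Omega,\mathbf\Phi)$ have any joint distribution, where $\mathbf\Omega$ has $\ell$ columns, and let $\hat{\mathcal X}$ be any measurable function of $(\mathbf X^{(1)}\mathbf\Omega,\mathcal Z,\mathbf\Omega,\mathbf\Phi)$. If $\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le\lambda\sum_n(\tau_r^{(n)})^2$ for every symmetric $\mathcal X$, then*

$$\lambda\ge(1-\eta)\,\frac{I-s}{I-r}\Big(1+\frac{r+N-1}{s-r-1}\Big),\qquad\eta=\frac{2\ell r^2}{\binom{r+N-1}{N}}.$$

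Part (i) makes the constants in Theorem 3.1(b, c) optimal as $I\to\infty$. Since general tensors include symmetric ones, it also makes the rate in (a) optimal.

In part (ii), suppose $\ell=O(r)$, $r\ge2$ and $N\ge4$. Then $\eta\to0$ as $r+N\to\infty$, so a bounded $\lambda$ for all $I$ requires $s=\Omega(r+N)$. Corollary 3.2 with $k=2r+1$ attains this.

Finally, the recovery formula had to change.

**Proposition 3.4.** *Fix $N\ge2$, $s>k$ and $\gamma>0$. There is $c>0$ such that, for all large $I$, some tensor with $\|\mathcal X\|_F=1$ has the following property. Recovery from (1.1) with $\mathbf L_n=(\mathbf\Phi\mathbf Q_n)^\dagger$ gives $\|\mathcal X-\hat{\mathcal X}\|_F^2\ge cI^{\lfloor N/2\rfloor}$ with probability at least $1-\gamma$.*

## 4 Examples

**Storage** Take $k=20$ and $\kappa=1/2$. The formulas of Table 1 give the following core sketch sizes.

| Order | Independent [1] | Symmetric | Antisymmetric |
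|---|---|---|---|
| $N=4$ | $1.4\times10^7$ | $9.2\times10^5$ | $3.4\times10^5$ |
| $N=8$ | $1.9\times10^{14}$ | $3.6\times10^{10}$ | $3.1\times10^8$ |

**Moments of Compressed Data** Suppose that only the vectors $\mathbf\Phi\mathbf x_t$ are kept, and that a basis $\mathbf Q$ independent of $\mathbf\Phi$ is supplied later. The matrix $\mathbf L$ of case (b) does not depend on $N$. Hence $\operatorname{Re}\sum_t(\mathbf L\mathbf\Phi\mathbf x_t)^{\otimes N}$ is an unbiased estimate of $\sum_t(\mathbf Q^\top\mathbf x_t)^{\otimes N}$, with the optimal constant in (3.1), for every order $N\le(s-3k+1)/2$ at once.

## 5 Conclusion

The core sketch does not need independent test matrices. One Gaussian matrix with $\Theta(k+N)$ rows suffices, and no other shared matrix does essentially better. For symmetric tensors, sharing replaces $k$ by $k+N-1$ in the numerator of the bound of [1]. For antisymmetric tensors it replaces $k$ by $k-N+1$, which improves the error bound as well as the storage.

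The constant $C$ that our proof gives for general tensors is very large, and we have not optimized it. We also do not determine the optimal symmetric constant for $k+2N\le s<3k+2N-1$.

## References

[1] Anonymous. A sketching-based single-pass tensor compression algorithm. Submitted to NIPS, 2018.

[2] Y. Sun, Y. Guo, C. Luo, J. Tropp, and M. Udell. Low-rank Tucker approximation of a tensor from streaming data. arXiv:1904.10951, 2019.

[3] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2):217–288, 2011.

[4] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 38(4):1454–1485, 2017.

[5] C. Haselby, M. A. Iwen, D. Needell, E. Rebrova, and W. Swartworth. Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. arXiv:2308.13709, 2023.

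[6] B. Bartan and M. Pilanci. Distributed sketching methods for privacy preserving regression. Preprint, 2020.

[7] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[8] S. Sridhar, M. Pilanci, and A. Özgür. Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[9] Y. Wang, H.-Y. Tung, A. Smola, and A. Anandkumar. Fast and guaranteed tensor decomposition via sketching. arXiv:1506.04448, 2015.

[10] J. Wacker, R. Ohana, and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. arXiv:2202.02031, 2022.

[11] B. G. Bodmann, M. Ehler, and M. Gräf. From low to high-dimensional moments without magic. arXiv:1601.07401, 2016.

[12] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

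[13] D. C. Brydges and T. Kennedy. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 48, 1987.

[14] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 14, 1961.

## Appendix A Proof for Main Results

Theorem 3.1(a) is proved in Appendix B, parts (b) and (c) in Appendix C, and Theorem 3.3 in Appendix D. Appendix E collects the Gaussian facts that we use.

### A.1 Proof for Corollary 3.2

The $\mathbf P_n$ act on different modes as commuting orthogonal projections, so

$$\|\mathcal X-\tilde{\mathcal X}\|_F^2\le\sum_n\|\mathbf P_n^\perp\mathbf X^{(n)}\|_F^2 .$$

The range finder bound ([3, proof of Theorem 10.5]; see also [7, Theorem 3.1]) states that

$$\mathbb E\|\mathbf P_n^\perp\mathbf X^{(n)}\|_F^2\le\Big(1+\frac{\rho}{k-\rho-1}\Big)(\tau^{(n)}_\rho)^2\qquad\text{for }\rho<k-1 .$$

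It involves one mode at a time, so sharing $\mathbf\Omega$ is harmless. In cases (b) and (c) all $N$ terms are equal. Thus $\mathbb E\|\mathcal X-\tilde{\mathcal X}\|_F^2\le\Delta$.

The residual $\mathcal X-\tilde{\mathcal X}$ is orthogonal to the range of $\bigotimes_n\mathbf P_n$. Therefore

$$\|\mathcal X-\hat{\mathcal X}\|_F^2=\|\mathcal X-\tilde{\mathcal X}\|_F^2+\|\mathcal W-\mathcal W_\star\|_F^2 .$$

Conditioning on $\mathbf\Omega$ and using (3.1) gives the first bound.

For the second, argue as in [1, (A.11)]. The optimality of $[\![\hat{\mathcal X}]\!]_{\mathbf r}$ and the triangle inequality give

$$\|\mathcal X-[\![\hat{\mathcal X}]\!]_{\mathbf r}\|_F\le\|\mathcal X-[\![\mathcal X]\!]_{\mathbf r}\|_F+2\|\mathcal X-\hat{\mathcal X}\|_F .$$

Now apply Jensen's inequality. □

### A.2 Proof for Proposition 3.4

Let $h=\lfloor N/2\rfloor$ and $\mathcal X=(\mathbf I/\sqrt I)^{\otimes h}$, with one more factor $\mathbf e_1$ if $N$ is odd. That last factor lies in the range of $\mathbf Q_N$ almost surely and is recovered exactly. Hence

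$$\|\hat{\mathcal X}\|_F^2=I^h\prod_{j=1}^h\big\|\mathbf L_{2j-1}(\mathbf\Phi\mathbf\Phi^\top/I)\mathbf L_{2j}^\top\big\|_F^2 .$$

Condition on the bases and put $\mathbf Y_n=\mathbf\Phi\mathbf Q_n$. Each $\mathbf Y_n$ is an $s\times k$ standard normal matrix, and $\mathbf\Phi\mathbf\Phi^\top/I\to\mathbf I_s$ in probability. Since $\|\mathcal X\|_F=1$, it suffices to bound $\|\mathbf L_1\mathbf L_2^\top\|_F$ away from zero in probability, uniformly in the bases.

Let $\mathbf q_1,\mathbf q_2$ be the first columns of $\mathbf Q_1,\mathbf Q_2$, and let $a=\langle\mathbf q_1,\mathbf q_2\rangle$. From $\mathbf Y_1^\top\mathbf Y_2=(\mathbf Y_1^\top\mathbf Y_1)\mathbf L_1\mathbf L_2^\top(\mathbf Y_2^\top\mathbf Y_2)$ we get

$$\|\mathbf L_1\mathbf L_2^\top\|_F\ge\frac{|\langle\mathbf\Phi\mathbf q_1,\mathbf\Phi\mathbf q_2\rangle|}{\|\mathbf Y_1\|^2\|\mathbf Y_2\|^2}.$$

The inner product is distributed as $\frac{1+a}2\xi-\frac{1-a}2\xi'$, with $\xi,\xi'$ independent $\chi^2_s$ variables. One coefficient is at least $1/2$ in absolute value, and $s\ge2$. So its density is bounded uniformly in $a$, which proves the claim. □

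## Appendix B Probabilistic Analysis of Core Sketch Error: General Tensors

### B.1 Decomposition of Core Sketch Error

The matrix $\mathbf\Psi=\mathbf J\mathbf\Phi\in\mathbb C^{d\times I}$ has independent circular Gaussian entries of variance $1/d$. For $\delta\ge0$ define

$$\mathbf Y_n=\mathbf\Psi\mathbf Q_n,\qquad\mathbf\Sigma_n=(\mathbf Y_n^*\mathbf Y_n+\delta\mathbf I)^{-1},\qquad\mathbf A_n=\mathbf Q_n\mathbf\Sigma_n\mathbf Y_n^*\mathbf\Psi\mathbf P_n^\perp .$$

For $S\subseteq[N]$, let $\mathcal B_S$ be $\mathcal X$ multiplied by $\mathbf P_n^\perp$ in the modes of $S$ and by $\mathbf P_n$ in the others. These are the orthogonal blocks of [1, (C.12)]. Put $b_S=\|\mathcal B_S\|_F$ and

$$\beta^2=\sum_{S\ne\emptyset}b_S^2=\|\mathcal X-\tilde{\mathcal X}\|_F^2,\qquad\mathcal E_\delta=\sum_{S\ne\emptyset}\Big(\bigotimes_{n\in S}\mathbf A_n\Big)\mathcal B_S .$$

At $\delta=0$ we have $\mathbf Q_n\mathbf L_n\mathbf\Phi=\mathbf P_n+\mathbf A_n$. Expanding the tensor product gives $\hat{\mathcal X}-\tilde{\mathcal X}=\operatorname{Re}\mathcal E_0$. By Fatou's lemma, it suffices to bound $\mathbb E\|\mathcal E_\delta\|_F^2$ uniformly in $\delta>0$.

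Fix $\delta>0$. All functions below are then smooth, with derivatives of polynomial growth. Since $\mathbf Y_n$ and $\mathbf\Psi\mathbf P_n^\perp$ are independent,

$$\mathbb E\mathbf A_n=0,\qquad\mathbb E\mathbf A_n^*\mathbf A_n=\alpha\mathbf P_n^\perp,\qquad\alpha=\frac1d\,\mathbb E\operatorname{tr}(\mathbf Y_n\mathbf\Sigma_n^2\mathbf Y_n^*)\le\frac{k}{d-k}.$$

The last bound is Lemma E.2. Put $\mathbf K_n=\mathbf A_n^*\mathbf A_n-\alpha\mathbf P_n^\perp$, so that $\mathbb E\mathbf K_n=0$.

### B.2 A Bound on Mixed Moments

With independent test matrices, the expectation in the next lemma would vanish. With a shared matrix it is small in spectral norm, uniformly in $I$.

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge240(k+N)$, let $T\subseteq[N]$ have $t\ge1$ elements, and choose $\mathbf F_n\in\{\mathbf A_n,\mathbf A_n^*,\mathbf K_n\}$ for each $n\in T$. Then*

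$$\Big\|\mathbb E\bigotimes_{n\in T}\mathbf F_n\Big\|\le(C_0t/d)^{t/2}.$$

*Proof.* **Step 1: interpolation.** Give each mode its own copy $\mathbf\Psi_n$ of $\mathbf\Psi$. Let the copies be jointly circular Gaussian, with

$$\mathbb E\,\mathbf\Psi_n(a,b)\overline{\mathbf\Psi_m(a',b')}=c_{nm}\,\mathbb 1_{a=a'}\mathbb 1_{b=b'}/d,\tag{B.1}$$

where $c$ is a correlation matrix with entries in $[0,1]$. The shared case is $c_{nm}\equiv1$.

Fix $n$. Let $c^\theta$ be obtained from $c$ by multiplying the off-diagonal entries of row and column $n$ by $\theta\in[0,1]$. This is again a correlation matrix. Write $\partial_{n,ab}$ and $\bar\partial_{n,ab}$ for the Wirtinger derivatives in $\mathbf\Psi_n(a,b)$. The Gaussian interpolation formula gives

$$\mathbb E_cH=\mathbb E_{c^0}H+\sum_{m\ne n}\frac{c_{nm}}d\int_0^1\mathbb E_{c^\theta}\sum_{a,b}\big(\partial_{n,ab}\bar\partial_{m,ab}+\bar\partial_{n,ab}\partial_{m,ab}\big)H\,\mathrm d\theta.\tag{B.2}$$

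Call a mode *untouched* if its tensor factor has not been differentiated. If $n$ is untouched, the first term of (B.2) vanishes, because $\mathbf F_n$ is centered and is independent of the other factors under $c^0$.

Start from $H=\bigotimes_{n\in T}\mathbf F_n$. In each term, apply (B.2) to an untouched mode, and repeat until none remains. Each step touches one or two new modes, so a terminal term has undergone $q$ steps with $t/2\le q\le t$. Record each step as an edge $\{n,m\}$. The vertex $n$ is isolated just before that step, so the edges form a forest.

**Step 2: counting terms.** View each factor as a word in three kinds of letters:

- deterministic letters $\mathbf Q_n,\mathbf Q_n^\top,\mathbf P_n^\perp$;
- *inner* random letters $\mathbf Y_n,\mathbf Y_n^*,\mathbf\Sigma_n$;
- *outer* random letters $\mathbf\Psi_n,\mathbf\Psi_n^*$.

The constant in $\mathbf K_n$ disappears on differentiation. Each $\mathbf F_n$ has at most six random letters. Outer letters occur only as $\mathbf\Psi_n\mathbf P_n^\perp$ at the right end of a word, or as $\mathbf P_n^\perp\mathbf\Psi_n^*$ at the left end.

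Let $\mathbf E_{ab}$ be the $d\times I$ matrix unit. The nonzero holomorphic derivatives of letters are

$$\partial_{ab}\mathbf\Psi=\mathbf E_{ab},\qquad\partial_{ab}\mathbf Y=\mathbf E_{ab}\mathbf Q,\qquad\partial_{ab}\mathbf\Sigma=-\mathbf\Sigma\mathbf Y^*\mathbf E_{ab}\mathbf Q\mathbf\Sigma .$$

The rules for $\bar\partial_{ab}$ are their adjoints. So a derivative inserts one *marker*, $\mathbf E_{ab}$ or $\mathbf E_{ab}^\top$, and adds at most two random letters. It creates no outer letter.

Every term therefore has at most $6t+4q\le10t$ random letters. By the product rule, one step splits a term into at most $2\cdot6\cdot10t=120t$ terms. Each acquires a coefficient of modulus at most $1/d$ and an average over $\theta$.

**Step 3: summing the markers.** Each edge carries a pair of markers, summed over $(a,b)$. When they lie in different words,

$$\sum_{a,b}(\mathbf u\mathbf E_{ab}\mathbf v)\otimes(\mathbf u'\mathbf E_{ab}^\top\mathbf v')=\big((\mathbf u\mathbf v')\otimes(\mathbf u'\mathbf v)\big)\,\mathrm{Swap},\tag{B.3}$$

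as one checks on product vectors. Thus the two words exchange their tails, and the input modes are permuted.

Apply (B.3) to the edges one at a time. At each stage, a word contains pieces from only one connected component of the edges already processed. The graph is a forest, so the next edge joins two different components. Its markers therefore lie in different words, and (B.3) applies again. In particular, no trace is ever produced.

A terminal term is thus, up to sign, a tensor product of marker-free words composed with a permutation of the modes. Exchanging tails keeps every surviving outer letter at an end of its word.

**Step 4: bounding a terminal term.** Let $\Lambda=\max_{n\in T}\max(1,\|\mathbf Y_n\|,\|\mathbf\Sigma_n\|)$. Pair a terminal term with two fixed unit tensors, and let the outer letters act on those tensors. The result has modulus at most $\Lambda^{10t}\|\mathcal C\|_F\|\mathcal C'\|_F$. Here each of $\mathcal C,\mathcal C'$ is a fixed tensor of norm at most one, multiplied in at most $t$ modes by matrices $\mathbf\Psi_n$.

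Each $\mathbf\Psi_n$ has the law of $\mathbf\Psi$ under every $c$. Lemma E.2 therefore gives $\mathbb E\Lambda^{20t}\le3t\,8^{20t}$. Lemma E.3 bounds the fourth moments of $\|\mathcal C\|_F$ and $\|\mathcal C'\|_F$ by $4^t$. By Hölder's inequality, the expectation of a terminal term has spectral norm at most $C_1^t$, where $C_1=4\cdot8^{10}$.

Since $120t/d\le1/2$, the total is at most

$$C_1^t\sum_{q\ge t/2}(120t/d)^q\le2C_1^t(120t/d)^{t/2}.$$

Take $C_0=480C_1^2$. □

### B.3 Proof for Theorem 3.1(a)

Put $\varepsilon=3eC_0(k+N)/d$, and take $C$ large enough that $\varepsilon\le1/64$. Then Lemma B.1 applies and $\alpha\le\varepsilon$.

Let $\nu(t)=(3C_0t/d)^{t/2}$, with $\nu(0)=1$. If $t=t_1+t_2+t_3$, then $t^t\le3^t\prod_jt_j^{t_j}$. For $t\le N$ we therefore have

$$(C_0t/d)^{t/2}\le\nu(t_1)\nu(t_2)\nu(t_3),\qquad\binom Nt\nu(t)^2\le\varepsilon^t.\tag{B.4}$$

Expand $\mathbb E\|\mathcal E_\delta\|_F^2$ over pairs of nonempty sets $S,S'$. Write $R=S\cap S'$, $U=S\setminus S'$ and $V=S'\setminus S$, with sizes $p,u,v$. The modes in $R$, $U$ and $V$ carry $\alpha\mathbf P_n^\perp+\mathbf K_n$, $\mathbf A_n$ and $\mathbf A_n^*$, respectively.

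Expand the factors in $R$ and apply Lemma B.1 and (B.4). The term for $(S,S')$ has modulus at most

$$b_Sb_{S'}\,\nu(u)\nu(v)\sum_{j=0}^p\binom pj\alpha^{p-j}\nu(j)\le b_Sb_{S'}\,\nu(u)\nu(v)\,(2\sqrt\varepsilon)^p .$$

Fix $(p,u,v)$. For each $R$, Cauchy–Schwarz and (B.4) give

$$\nu(u)\sum_Ub_{R\cup U}\le\varepsilon^{u/2}\Big(\sum_Ub_{R\cup U}^2\Big)^{1/2},$$

where $U$ ranges over the $u$-sets disjoint from $R$. The same holds for $V$. Moreover,

$$\sum_R\sum_Ub_{R\cup U}^2=\binom{p+u}{p}\sum_{|S|=p+u}b_S^2\le2^{p+u}\beta^2 .$$

By Cauchy–Schwarz over $R$, the triple $(p,u,v)$ contributes at most $(4\sqrt\varepsilon)^{p+u+v}\beta^2$.

Since $S$ and $S'$ are nonempty, the only triple with $p+u+v\le1$ is $(1,0,0)$. It contributes exactly $\alpha\sum_nb_{\{n\}}^2$. Hence

$$\mathbb E\|\mathcal E_\delta\|_F^2\le\Big(\alpha+\sum_{t\ge2}\binom{t+2}2(4\sqrt\varepsilon)^t\Big)\beta^2\le353\,\varepsilon\,\beta^2 .$$

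As $d=s/2$, this proves (a). □

## Appendix C Probabilistic Analysis of Core Sketch Error: Tensors with Symmetry

Complete $\mathbf Q$ to an orthogonal matrix $[\mathbf Q\ \ \mathbf Q^\perp]$. Write $\mathbf L$ for the common left inverse, and put

$$m=s-k,\qquad\mathbf\Sigma=(\mathbf Q^\top\mathbf\Phi^\top\mathbf\Phi\mathbf Q)^{-1},\qquad\mathbf A=\mathbf L\mathbf\Phi\mathbf Q^\perp .$$

In both cases $\mathbf L\mathbf\Phi\mathbf Q=\mathbf I$, and $\mathbf\Phi\mathbf Q^\perp$ is independent of $\mathbf\Phi\mathbf Q$.

### C.1 Proof for Theorem 3.1(b)

We identify symmetric tensors with polynomials, normed as in Section E.2. Write

$$f(\mathbf x,\mathbf y)=\big\langle\mathcal X,(\mathbf Q\mathbf x+\mathbf Q^\perp\mathbf y)^{\otimes N}\big\rangle=\sum_{j=0}^Nf_j,\qquad f_j=\sum_{|\mu|=j}g_\mu(\mathbf x)\frac{\mathbf y^\mu}{\sqrt{\mu!}} .$$

Then $f_0$ represents $\mathcal W_\star$, and $\|f_j\|^2=\sum_{|\mu|=j}\|g_\mu\|^2$. Also $\sum_{j\ge1}\|f_j\|^2=N!\,\|\mathcal X-\tilde{\mathcal X}\|_F^2$.

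The tensor $\mathbf L^{\otimes N}\mathcal Z$ is represented by

$$f(\mathbf x,\mathbf A^\top\mathbf x)=f_0+\sum_{j\ge1}e_j,\qquad e_j(\mathbf x)=f_j(\mathbf x,\mathbf A^\top\mathbf x).$$

Given $\mathbf\Phi\mathbf Q$, we have $\mathbf A=\mathbf R^{-1}(\mathbf H_1+\mathrm i\mathbf H_2)$ with $\mathbf H_1,\mathbf H_2$ independent standard normal matrices. So for $\mathbf z\in\mathbb C^k$, the entries of $\mathbf A^\top\mathbf z$ are independent circular Gaussians of variance $2\mathbf z^*\mathbf\Sigma\mathbf z$. Orthogonality of monomials gives

$$\mathbb E|e_j(\mathbf z)|^2=2^j\,\mathbb E(\mathbf z^*\mathbf\Sigma\mathbf z)^j\sum_{|\mu|=j}|g_\mu(\mathbf z)|^2 .$$

If $\mathbf z=\mathbf a+\mathrm i\mathbf b$, then $\mathbf z^*\mathbf\Sigma\mathbf z=\mathbf a^\top\mathbf\Sigma\mathbf a+\mathbf b^\top\mathbf\Sigma\mathbf b$. Minkowski's inequality and Lemma E.1 give

$$\mathbb E(\mathbf z^*\mathbf\Sigma\mathbf z)^j\le|\mathbf z|^{2j}\prod_{t=1}^j\frac1{m+1-2t}.$$

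Each $g_\mu$ has degree $N-j$. Integrating in $\mathbf z$ with (E.1) yields

$$\mathbb E\|e_j\|^2\le\|f_j\|^2\prod_{t=1}^j\frac{2(k+N-t)}{m+1-2t}\le\frac{2(k+N-1)}{m-1}\|f_j\|^2.\tag{C.1}$$

The last step holds because $m\ge2k+2N-1$ makes every factor at most one.

The law of $\mathbf A$ is invariant under $\mathbf A\mapsto e^{\mathrm i\theta}\mathbf A$, and this map multiplies $e_j$ by $e^{\mathrm ij\theta}$. So the $e_j$ are centered and mutually orthogonal in expectation. For the same reason, the square of each coefficient of $\sum_{j\ge1}e_j$ has mean zero.

Taking real parts of the coefficients therefore halves the second moment:

$$N!\,\mathbb E\|\mathcal W-\mathcal W_\star\|_F^2=\frac12\sum_{j\ge1}\mathbb E\|e_j\|^2 .$$

Together with (C.1), this proves (b). □

### C.2 Proof for Theorem 3.1(c)

Identify antisymmetric tensors with the exterior power, in which wedges of distinct orthonormal vectors have norm one. This rescales both sides of (3.1) equally. Write

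$$\mathcal X=\sum_{J\subseteq[I-k]}g_J\wedge\bigwedge_{b\in J}\mathbf q_b^\perp,\qquad g_J\in\textstyle\bigwedge^{N-|J|}\mathbb R^k,$$

where $\mathbb R^k$ is identified with the range of $\mathbf Q$. Then $\mathcal W_\star=g_\emptyset$ and $\mathcal W=\sum_Jg_J\wedge\mathbf a_J$. Here $\mathbf a_J$ is the wedge of the columns $\mathbf a_b$, $b\in J$, of $\mathbf A$.

Given $\mathbf\Sigma$, these columns are independent $\mathcal N(0,\mathbf\Sigma)$ vectors. Changing their signs shows that the terms with $J\neq\emptyset$ are centered and mutually orthogonal in expectation.

Let $|J|=j$. The coordinates of $\mathbf a_J$ are minors of $\mathbf A$, indexed by the $j$-sets $K\subseteq[k]$. Expanding the determinants shows that coordinates $K$ and $K'$ have covariance $j!\,\mathbb E\det\mathbf\Sigma_{K,K'}$. This vanishes for $K\ne K'$, by invariance under coordinate reflections. For $K=K'$, Lemma E.1 gives the value $j!\prod_{t=1}^j(m+t-2)^{-1}$.

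Also $\sum_{|K|=j}\|g_J\wedge\mathbf e_K\|^2=\binom{k-N+j}j\|g_J\|^2$. Therefore

$$\mathbb E\|g_J\wedge\mathbf a_J\|^2=\|g_J\|^2\prod_{t=1}^j\frac{k-N+t}{m-2+t}.$$

Every factor is at most one because $m\ge k-N+2$, and the first factor is $\kappa$. Summing over $J\ne\emptyset$ proves (c). □

## Appendix D Proof for Theorem 3.3

We put a Gaussian prior on the input and bound the Bayes risk from below. Revealing extra information can only lower that risk. We use polynomial norms throughout, and set $r=k$ in part (i).

### D.1 Geometry of the Sketch

Let $\mathbf V\in\mathbb R^{I\times r}$ be a uniformly random orthonormal basis, independent of the test matrices and revealed to the algorithm. In part (i) it plays the role of $\mathbf Q$.

Let $\mathcal R$ be an $s$-dimensional space containing the rows of $\mathbf\Phi$, chosen from $\mathbf\Phi$ alone. The sketch $\mathcal Z$ is determined by the restriction of the multilinear form $\mathcal X$ to $\mathcal R$.

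Almost surely, $\mathcal R_2=\mathcal R\cap\operatorname{range}(\mathbf V)^\perp$ has dimension $s-r$. Choose the complementary basis $\mathbf V^\perp$ so that its last $s-r$ columns span $\mathcal R_2$. The orthogonal complement of $\mathcal R_2$ in $\mathcal R$ is then a graph

$$\{\mathbf V\mathbf x+\mathbf V^\perp\mathbf A^\top\mathbf x:\mathbf x\in\mathbb R^r\},$$

where the columns $\mathbf a_b$ of $\mathbf A$ vanish for $b>I-s$. The projector onto $\mathcal R$ satisfies $\mathbf V^\top\mathbf P_{\mathcal R}\mathbf V=(\mathbf I+\mathbf A\mathbf A^\top)^{-1}$.

To find the law of $\mathbf A\mathbf A^\top$, rotate $\mathcal R$ to the first $s$ coordinates. Write $\mathbf V=\mathbf H(\mathbf H^\top\mathbf H)^{-1/2}$, where $\mathbf H$ is standard normal with blocks $\mathbf H_1\in\mathbb R^{s\times r}$ and $\mathbf H_2\in\mathbb R^{(I-s)\times r}$. Then $\mathbf A\mathbf A^\top$ has the eigenvalues of $(\mathbf H_1^\top\mathbf H_1)^{-1}\mathbf H_2^\top\mathbf H_2$. Lemma E.1 gives

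$$\mathbb E\|\mathbf A\|_F^2=\frac{r(I-s)}{s-r-1},\qquad\mathbb E\|\mathbf A\|^{2N}=\infty\ \text{ if }s<r+2N.\tag{D.1}$$

For the second claim, use $\|\mathbf A\|^2\ge\mathbf h^\top(\mathbf H_1^\top\mathbf H_1)^{-1}\mathbf h$, where $\mathbf h^\top$ is a row of $\mathbf H_2$.

### D.2 Proof for Part (i)

**Symmetric tensors.** Let $D_j=\binom{r+j-1}j$ be the dimension of the homogeneous polynomials of degree $j$ in $r$ variables. In the coordinates $[\mathbf V\ \ \mathbf V^\perp]$, take

$$f(\mathbf x,\mathbf y)=f_0(\mathbf x)+\sum_{b=1}^{I-r}y_b\,g_b(\mathbf x).\tag{D.2}$$

The $g_b$ are independent standard Gaussian polynomials of degree $N-1$. The polynomial $f_0$ is an independent Gaussian of degree $N$, with covariance $w$ times the identity. This law does not depend on the choice of $\mathbf V^\perp$, and

$$\mathbb E\|f-f_0\|^2=(I-r)D_{N-1}.\tag{D.3}$$

Put $g=(g_b)_{b\le I-s}$. The restriction of $f$ to $\mathcal R$ is determined by $(g_b)_{b>I-s}$ and

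$$h=f_0+\mathcal Mg,\qquad\mathcal Mg=\sum_{b\le I-s}(\mathbf a_b^\top\mathbf x)\,g_b .$$

Reveal these. The posterior covariance of $g$ is $(\mathrm{Id}+\mathcal M^*\mathcal M/w)^{-1}$, which increases to the identity as $w\to\infty$. Since $f_0=h-\mathcal Mg$, the Bayes risk for $f_0$ tends to $\mathbb E\operatorname{tr}\mathcal M\mathcal M^*$.

We have $\mathcal M\mathcal M^*=\sum_b(\mathbf a_b^\top\mathbf x)(\mathbf a_b^\top\nabla)$. On monomials of degree $N$, the operator $x_1\partial_1$ has eigenvalues at most $N$, with average $N/r$. By rotation invariance,

$$\|\mathcal M\|^2\le N\|\mathbf A\|_F^2,\qquad\operatorname{tr}\mathcal M\mathcal M^*=\frac{ND_N}r\|\mathbf A\|_F^2=\frac{(r+N-1)D_{N-1}}r\|\mathbf A\|_F^2.\tag{D.4}$$

Average (3.1) over the prior and let $w\to\infty$. Equations (D.1), (D.3) and (D.4) give the bound on $\kappa$.

**The condition $s\ge k+2N$.** Take instead $f=f_0(\mathbf x)+f_N(\mathbf y)$, with $f_N$ a standard Gaussian polynomial of degree $N$. Reveal all coefficients of $f_N$ that involve some $y_b$ with $b>I-s$. The remaining observation is $f_0(\mathbf x)+f_N(\mathbf A^\top\mathbf x)$. By the same argument, the Bayes risk tends to

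$$\mathbb E\sum_{|\mu|=N}\frac{\|(\mathbf A^\top\mathbf x)^\mu\|^2}{\mu!}=\mathbb E\int\frac{|\mathbf A^\top\mathbf z|^{2N}}{N!}\,\mathrm d\gamma(\mathbf z)\ge\mathbb E\|\mathbf A\|^{2N}.$$

This is infinite when $s<k+2N$, whereas $\mathbb E\|f_N\|^2$ is finite.

**Antisymmetric tensors.** Replace (D.2) by $f_0+\sum_bg_b\wedge\mathbf v_b^\perp$, with $f_0\in\bigwedge^N\mathbb R^r$ and $g_b\in\bigwedge^{N-1}\mathbb R^r$. Now $\mathcal Mg=\sum_bg_b\wedge\mathbf a_b$, and $D_{N-1}$ becomes $\binom r{N-1}$. The trace in (D.4) becomes

$$\operatorname{tr}\mathcal M\mathcal M^*=\binom{r-1}{N-1}\|\mathbf A\|_F^2=\frac{r-N+1}r\binom r{N-1}\|\mathbf A\|_F^2 .$$

The rest of the argument is unchanged. □

### D.3 Proof for Part (ii)

Use the prior (D.2). Each of its terms has at most one mode outside the range of $\mathbf V$. Hence

$$N!\sum_n(\tau_r^{(n)})^2\le N!\sum_n\|(\mathbf V^\perp)^\top\mathbf X^{(n)}\|_F^2=\|f-f_0\|^2.\tag{D.5}$$

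The algorithm now also sees $\mathbf G=\mathbf X^{(1)}\mathbf\Omega$. Row $b$ of $(\mathbf V^\perp)^\top\mathbf G$ consists of $\ell$ linear functionals of $g_b$, the same for every $b$. Let $\mathcal H_0$ be the span of their representing polynomials. Given the data already revealed, $\mathbf V^\top\mathbf G$ consists of $r\ell$ affine functionals of $g$.

So $\mathbf G$ is determined once we also reveal the projection of $g$ onto a space

$$\mathcal H=\mathcal H_0^{\oplus(I-s)}+\mathcal H_1,\qquad\dim\mathcal H_0\le\ell,\quad\dim\mathcal H_1\le r\ell .$$

Let $\Pi$ be the projector onto $\mathcal H^\perp$. As $w\to\infty$, the posterior covariance of $g$ increases to $\Pi$. The Bayes risk for $f$ therefore tends to $\mathbb E[\operatorname{tr}\mathcal M\Pi\mathcal M^*+\operatorname{tr}\Pi]$.

The image of $\mathcal H_0^{\oplus(I-s)}$ under $\mathcal M$ lies in $\sum_{a\le r}x_a\mathcal H_0$. So $\dim\mathcal M\mathcal H\le2r\ell$, and (D.4) gives

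$$\operatorname{tr}\mathcal M\Pi\mathcal M^*\ge\operatorname{tr}\mathcal M\mathcal M^*-2r\ell N\|\mathbf A\|_F^2=(1-\eta)\operatorname{tr}\mathcal M\mathcal M^* .$$

Since $D_N\le rD_{N-1}$, we also have

$$\operatorname{tr}\Pi\ge(I-s)(D_{N-1}-\ell)-r\ell\ge(1-\eta)(I-s)D_{N-1}.$$

By (D.1), the limiting risk is at least

$$(1-\eta)(I-s)D_{N-1}\Big(1+\frac{r+N-1}{s-r-1}\Big).$$

By (D.3) and (D.5), it is at most $\lambda(I-r)D_{N-1}$. □

## Appendix E Technical Lemmas

### E.1 Gaussian Matrices

**Lemma E.1** ([14, Section 3.2]). *Let $\mathbf Y$ be a real $s\times k$ standard normal matrix, $s\ge k$, and let $\mathbf\Sigma=(\mathbf Y^\top\mathbf Y)^{-1}$. The law of $\mathbf\Sigma$ is invariant under orthogonal conjugation. The reciprocal of a principal $j\times j$ minor is distributed as a product of independent variables $\chi^2_{s-k+1},\dots,\chi^2_{s-k+j}$. Moreover, $\mathbb E(\chi^2_n)^{-j}=\prod_{t=1}^j(n-2t)^{-1}$ if $n>2j$, and this moment is infinite otherwise.*

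**Lemma E.2.** *Let $\mathbf Y\in\mathbb C^{d\times k}$ have independent circular Gaussian entries of variance $1/d$. Let $p=k+20N$ and $d\ge2(k+p)$. Then $\mathbb E\operatorname{tr}(\mathbf Y^*\mathbf Y)^{-1}=kd/(d-k)$, and $\mathbb E\|\mathbf M\|^p\le8^p$ for both $\mathbf M=\mathbf Y^*\mathbf Y$ and $\mathbf M=(\mathbf Y^*\mathbf Y)^{-1}$.*

*Proof.* In the first case, $d\,M_{11}$ is a Gamma variable of shape $d$. In the second, $1/M_{11}$ is the squared distance from the first column to the span of the others. So $d/M_{11}$ is a Gamma variable of shape $d-k+1$. This gives the trace formula, and $\mathbb EM_{11}^p\le2^p$ in both cases.

Let $\mathbf g\in\mathbb C^k$ be an independent standard circular Gaussian vector. Keeping only the top eigenvalue of $\mathbf M$, and then using unitary invariance, we get

$$p!\,\mathbb E\|\mathbf M\|^p\le\mathbb E(\mathbf g^*\mathbf M\mathbf g)^p=\mathbb E|\mathbf g|^{2p}\,\mathbb EM_{11}^p .$$

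Finally, $\mathbb E|\mathbf g|^{2p}/p!=\binom{k+p-1}p\le4^p$. □

**Lemma E.3.** *Let the $\mathbf\Psi_n$ satisfy (B.1). Obtain $\mathcal C$ from a fixed tensor $\mathcal B$ with $\|\mathcal B\|_F\le1$ by multiplying each of at most $t\le d/2$ modes by one of the $\mathbf\Psi_n$. Then $\mathbb E\|\mathcal C\|_F^4\le4^t$.*

*Proof.* The quantity $\|\mathcal C\|_F^4$ is the quadratic form at $\mathcal B\otimes\mathcal B$ of an operator $\bigotimes_{l=1}^p\mathbf\Psi_{n_l}^*\mathbf\Psi_{n_l}$ acting on $p\le2t$ modes. By Wick's formula,

$$\mathbb E\bigotimes_{l=1}^p\mathbf\Psi_{n_l}^*\mathbf\Psi_{n_l}=\sum_{\pi\in S_p}d^{\operatorname{cyc}(\pi)-p}\Big(\prod_lc_{n_ln_{\pi(l)}}\Big)\pi,$$

where $\pi$ permutes the modes and $\operatorname{cyc}(\pi)$ is its number of cycles. The norm is at most $\sum_\pi d^{\operatorname{cyc}(\pi)-p}=\prod_{l<p}(1+l/d)\le2^p$. □

### E.2 Symmetric Tensors as Polynomials

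Let $\gamma$ be the standard circular Gaussian measure on $\mathbb C^k$, and put $\|g\|^2=\int|g|^2\,\mathrm d\gamma$ [15]. The monomials $\mathbf x^\mu/\sqrt{\mu!}$ are orthonormal. The norm is invariant under orthogonal changes of variables, and the adjoint of multiplication by $x_a$ is $\partial_a$.

A symmetric tensor $\mathcal T$ of order $N$ corresponds to the polynomial $\sum\mathcal T_{i_1\dots i_N}x_{i_1}\cdots x_{i_N}$, whose squared norm is $N!\,\|\mathcal T\|_F^2$.

If $g$ is homogeneous of degree $N-j$, polar coordinates give

$$\int|g(\mathbf z)|^2|\mathbf z|^{2j}\,\mathrm d\gamma(\mathbf z)=\|g\|^2\prod_{t=1}^j(k+N-t).\tag{E.1}$$
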